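\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bN}{\boldsymbol{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Multivariate Tuning for Arbitrary Tuning Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How broadly sensory neurons should be tuned is a basic question of efficient coding. Fisher information answers it for general tuning shapes, but only in the limit of many spikes. Harel and Meir answered it for the exact Minimum Mean Square Error (MMSE), but only for Gaussian tuning, where the error has a closed form. We keep their Gaussian prior and their two firing rate constraints, and allow any tuning shape and any finite mixture of cell types. In two or more dimensions, widening the tuning strictly reduces the whole error covariance matrix at every encoding time, also for time-varying stimuli. An optimal code therefore always exhausts the population's rate budget. For elliptical log-concave tuning, we prove that every optimal code is aligned with the principal components of the prior, and we determine the order of its widths relative to the prior. Finally, every shape has a critical encoding time. Above it an optimal code exists, and below it the best performance is approached by discarding one principal component. For Gaussian tuning we locate this threshold to within four expected spikes and characterize when it is positive.
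\end{abstract}

\section{Introduction}

A sensory population may respond to a stimulus with a few spikes from sharply tuned cells or with many spikes from broadly tuned ones. Theories of efficient coding ask which is better, given the distribution of the stimulus and the metabolic cost of firing. For a multivariate stimulus they also ask how receptive fields should be oriented and elongated.

The classical answers use Fisher information. \citet{ZS} showed that in $m$ dimensions, multiplying all tuning widths by $c$ multiplies Fisher information by $c^{m-2}$, whatever the radial profile of the tuning function. Related analyses treat unequal widths \citep{EW} and adaptation to multivariate priors \citep{WSL,Yerxa}. When spikes are few, however, Fisher information can rank codes differently from their decoding error \citep{Bethge}. \citet{Kim} and \citet{Lenninger} study this gap through approximations and simulation.

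Exact results on the Minimum Mean Square Error (MMSE) of uniform populations have relied on Gaussian tuning, for which a Gaussian prior gives a Gaussian posterior. \citet{YM} optimized the width for a static scalar stimulus, and \citet{SMO} studied dynamic stimuli. The closest work to ours, and to our knowledge the strongest in the multivariate case, is that of \citet{HM}. They bound the firing rate of each neuron and of the whole population. From a series formula for the MMSE they deduce that both constraints are active when $m\ge2$, that optimal tuning is aligned with the principal components of the prior, and that it is narrower where the prior variance is larger. For $m=2$ they also observe numerically that one component is abandoned at short encoding times. They propose wider classes of tuning functions as a subject for further work.

In this work we remove the assumption of Gaussian tuning. No formula for the MMSE is then available, so we compare codes directly. The main step turns an optimal decoder for a narrowly tuned population into a better decoder for a broadly tuned one, by averaging over random deletions of spikes and random shifts of the stimulus. The idea of averaging an estimator over subsamples comes from \citet{KYBM}, who used Hoeffding's variance inequality to show that $n$ times the variance of the Pitman estimator decreases with the sample size $n$. \citet{Courtade} used a similar maximal correlation argument for entropy. Here the prior is ``subsampled'' together with the spikes, and Mehler's formula takes the place of Hoeffding's inequality.

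\textbf{Main results}: \emph{(i)} For every tuning shape and $m\ge2$, widening strictly reduces the error covariance, with an explicit gain, for static and dynamic Gaussian stimuli (Theorem~\ref{thm:wide}). \emph{(ii)} At an optimum the population constraint is active and the error covariance commutes with the prior covariance. For log-concave tuning the neuron constraint is active too (Theorem~\ref{thm:opt}). \emph{(iii)} Optimal elliptical log-concave tuning is aligned with the principal components, and the ratio of width to prior standard deviation is smaller where the variance is larger. For $m=2$ the widths themselves are ordered in this way (Theorem~\ref{thm:opt}), while for $m=3$ they need not be (Claim~\ref{clm:counter}). \emph{(iv)} A sharp threshold in encoding time separates full-dimensional coding from the loss of one component (Theorem~\ref{thm:time}). This last result is new for Gaussian tuning as well.

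\section{Setting and notation}

\subsection{Uniform coding with a general template}

The stimulus is $X\sim\mathcal N(0,\Sigma)$ in $\R^m$. We use principal coordinates, so that $\Sigma=\diag(\sigma_1^2,\dots,\sigma_m^2)$ with $\sigma_1\ge\dots\ge\sigma_m>0$.

A \emph{template} is a finite family $f=(f_\kappa)$ of bounded measurable functions $f_\kappa:\R^m\to[0,\infty)$ with $\sum_\kappa\int f_\kappa=1$. The index $\kappa$ is the cell type. The template is \emph{radial} if each $f_\kappa(z)$ depends only on $|z|$, and \emph{log-concave} if each $f_\kappa$ is log-concave. Gaussians, exponentials $e^{-|z|}$, cones $(1-|z|)_+$ and indicators of balls have both properties. Neither property is assumed unless stated.

A \emph{code} is a pair $(h,B)$, where $h>0$ and $B$ is an invertible $m\times m$ matrix. As in \citet{HM}, preferred stimuli $\theta$ cover $\R^m$ continuously and firing is Poisson given the stimulus. Cells of type $\kappa$ have rate density
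\[
\lambda_\kappa(x;\theta)=h\,f_\kappa\big(B^{-1}(\theta-x)\big),
\]
so the total rate is $r=h|\det B|$. The response $\bN$ in $[0,T]$ lists the time, cell type and preferred stimulus of each spike. It consists of $N\sim\mathrm{Pois}(rT)$ spikes with marks
\[
(\kappa_k,\theta_k)=(\kappa_k,X+BZ_k),\qquad k=1,\dots,N,
\]
where the pairs $(\kappa_k,Z_k)$ have density $f$, and these pairs, $N$ and $X$ are all independent.

A radial template gives elliptical tuning, which depends on $B$ only through $BB\T$. The square roots $\alpha_i$ of the eigenvalues of $BB\T$ are the \emph{tuning widths}.

\subsection{Decoding error and energy constraints}

The optimal decoder is $\hat X=\E[X|\bN]$. Its error covariance and the MMSE are
\[
\cE(h,B)=\E\big[(X-\hat X)(X-\hat X)\T\big],\qquad \epsilon(h,B)=\tr\cE(h,B).
\]
For a fixed template, the peak rate of each neuron is proportional to $h$. The encoding problem is therefore
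\begin{equation}\label{eq:opt}
\min_{h,B}\ \epsilon(h,B)\qquad\text{s.t.}\qquad h\le\bar h,\quad h|\det B|\le\bar r .
\end{equation}
The problem of \citet{HM} is the case in which $f$ is the standard normal density. Their $R$ is our $(BB\T)^{-1}$ and their $h'$ is our $h$. We write $\preceq$ and $\prec$ for the positive semidefinite and positive definite orders.

\section{Estimation error without a closed form}

\subsection{The effect of widening}

\begin{theorem}\label{thm:wide}
Let $f$ be any template, let $(h,B)$ be a code with total rate $r$, and put $\cE=\cE(h,B)$. If $c>1$ and $\tilde h\ge c^{2-m}h$, then for every $T>0$,
\begin{equation}\label{eq:wide}
\cE(\tilde h,cB)\ \preceq\ \cE-(1-c^{-2})\,e^{-rT}\,(\Sigma-\cE)\Sigma^{-1}(\Sigma-\cE)\ \prec\ \cE .
\end{equation}
In particular, $\cE(h,cB)$ is strictly decreasing in $c$ when $m\ge2$.

The same holds if the stimulus is a centered Gaussian process $(X_t)_{0\le t\le T}$ with continuous paths, the rate density at time $t$ is $\lambda_\kappa(X_t;\theta)$, and the decoded quantity is $X_{t_0}$ for some $t_0\in[0,T]$ with $\Sigma:=\Cov(X_{t_0})\succ0$.
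\end{theorem}

We use the chaos expansion and Mehler's formula for Gaussian processes \citep[Chapters 2 and 4]{Janson} and Poisson processes \citep[Sections 2 and 3]{LPS}. Their tensor product reads as follows. Let $X$ be a centered Gaussian process and $\Pi$ an independent Poisson process with $\sigma$-finite intensity $\mu$. Every square-integrable $F=F(X,\Pi)$ has an orthogonal expansion $F=\sum_{n\ge0}F_n$ by total degree, with
\[
F_0=\E F,\qquad F_1=\ell+\int\varphi\,d(\Pi-\mu).
\]
Here $\varphi\in L^2(\mu)$, and $\ell$ is the projection of $F$ on the closed linear span $\mathcal G$ of the coordinates of the process $X$. For $0<p<1$, let $X',X''$ be jointly Gaussian copies of $X$ whose cross-covariance is $p$ times the covariance of $X$. Independently, let $\Pi'=\Pi_0+\Pi_1$ and $\Pi''=\Pi_0+\Pi_2$, where the $\Pi_j$ are independent Poisson processes with intensities $p\mu$, $(1-p)\mu$, $(1-p)\mu$. Then, with $\|\cdot\|$ the $L^2$ norm,
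\begin{equation}\label{eq:mehler}
\E\big[F(X',\Pi')F(X'',\Pi'')\big]=\sum_{n\ge0}p^n\|F_n\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
We treat the dynamic case, which includes the static one. Since a decoder may discard spikes at random, it suffices to take $\tilde h=c^{2-m}h$. Put $p=c^{-2}$.

\emph{The two responses.} Let $\mu$ be the measure on triples $(t,\kappa,z)$ with density $hf_\kappa(B^{-1}z)$. For a path $x$ and a point configuration $\pi$, write $x\oplus\pi=\{(t,\kappa,x_t+z):(t,\kappa,z)\in\pi\}$. The response of the code $(h,B)$ is $X\oplus\Pi$, where $\Pi$ is Poisson with intensity $\mu$ and independent of $X$. After all preferred stimuli are divided by $c$, the response of $(\tilde h,cB)$ is
\[
\bN_*=(\sqrt p\,X)\oplus\Pi_*,
\]
where $\Pi_*$ is Poisson with intensity $(\tilde hc^m/h)\mu=\mu/p$ and independent of $X$.

\emph{A decoder for the wide code.} Fix $u\ne0$ and let $Y=u\T X_{t_0}$. Let $\delta$ be the optimal decoder of $Y$ for the code $(h,B)$, and let $F(x,\pi)=u\T x_{t_0}-\delta(x\oplus\pi)$ be its error. Thus $F_0=0$ and $\|F\|^2=u\T\cE u$.

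Keep each point of $\bN_*$ independently with probability $p$. Shift the remaining points by $\sqrt{1-p}\,\tilde X$, where $\tilde X$ is an independent copy of $X$. The result is $X'\oplus\Pi'$, where $X'=\sqrt p\,X+\sqrt{1-p}\,\tilde X$ and $\Pi'$ is a $p$-thinning of $\Pi_*$. The pair $(X',\Pi')$ has the law of $(X,\Pi)$. Define
\[
\hat Y=c\,\E\big[\delta(X'\oplus\Pi')\,\big|\,\bN_*\big].
\]
The conditional law of $X'\oplus\Pi'$ given $(X,\Pi_*)$ depends only on $\bN_*$, and $\E[X'|X,\Pi_*]=X/c$. Hence
\[
Y-\hat Y=c\,\E\big[F(X',\Pi')\,\big|\,X,\Pi_*\big].
\]
Two conditionally independent repetitions of the randomization have exactly the joint law in \eqref{eq:mehler}. It follows that
\begin{equation}\label{eq:drop}
u\T\cE(\tilde h,cB)u\le\E(Y-\hat Y)^2=\sum_{n\ge1}p^{n-1}\|F_n\|^2\le\|F\|^2-(1-p)\|F-F_1\|^2 .
\end{equation}

\emph{The gain.} The event $\Pi=\emptyset$ has probability $e^{-rT}$ and is independent of $X$, so $\delta(\emptyset)=0$. On this event $F-F_1=Y-\ell+\int\varphi\,d\mu$. Since $Y-\ell$ is centered,
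\[
\|F-F_1\|^2\ge e^{-rT}\|Y-\ell\|^2 .
\]
Now $Y-\ell$ is the projection of $\delta(X\oplus\Pi)$ on $\mathcal G$, and $\E[\delta(X\oplus\Pi)X_{t_0}]=(\Sigma-\cE)u$. Projecting further on the span of the coordinates of $X_{t_0}$ gives
\[
\|Y-\ell\|^2\ge u\T(\Sigma-\cE)\Sigma^{-1}(\Sigma-\cE)u .
\]
This proves the first inequality in \eqref{eq:wide}.

For the second we need $\Sigma-\cE\succ0$, that is, $\E[Y|\bN]\not\equiv0$ for each $u\neq0$. Choose a time interval $\mathcal I$ of positive length on which $\Cov(Y,u\T X_t)>0$. Gaussian integration by parts gives
\[
\E\Big[Y\sum_{k:\,t_k\in\mathcal I}\tanh(u\T\theta_k)\Big]=\int_{t\in\mathcal I}\Cov(Y,u\T X_t)\,\E\big[\tanh'(u\T(X_t+z))\big]\,d\mu>0 ,
\]
so $Y$ is correlated with a function of the response.
\end{proof}

The argument up to \eqref{eq:drop} does not use finiteness of $\mu$. Thus $\cE(\tilde h,cB)\preceq\cE(h,B)$ also holds for bounded tuning functions that are not integrable, such as those with a spontaneous firing rate.

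\subsection{Comparison with the Bayesian Cram\'er--Rao bound}

From now on the stimulus is static. Call $f$ \emph{regular} if each $\sqrt{f_\kappa}$ lies in the Sobolev space $H^1(\R^m)$, and let $J_f=\sum_\kappa\int\nabla f_\kappa\nabla f_\kappa\T/f_\kappa$ be its Fisher information. The Bayesian Cram\'er--Rao bound (see \citealp{GS}) states that the error covariance given exactly $n$ spikes is at least
\begin{equation}\label{eq:bcrb}
\big(\Sigma^{-1}+n\,(B^{-1})\T J_fB^{-1}\big)^{-1}.
\end{equation}
By Jensen's inequality, $\cE(h,B)\succeq(\Sigma^{-1}+J)^{-1}$, where $J=rT(B^{-1})\T J_fB^{-1}$. For $m=2$, widening leaves $J$ unchanged, although it strictly reduces the true error. The next claim identifies the limit. All claims are proved in appendix~\ref{app:proofs}.

\begin{claim}\label{clm:limit}
Let $c\to\infty$. If $m\ge3$, then $\cE(h,cB)\to0$ for every template. If $m=2$ and $f$ is regular, then $\cE(h,cB)\to(\Sigma^{-1}+J)^{-1}$.
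\end{claim}

The bound also shows that the exponent in Theorem~\ref{thm:wide} is optimal for every regular template. If $\tilde h=c^{s-m}h$ with $s<2$, then Fisher information tends to zero as $c\to\infty$, and $\cE(\tilde h,cB)\to\Sigma$.

\subsection{Dependence on the tuning matrix}

The normalized stimulus $U=B^{-1}X$ has prior precision $A=B\T\Sigma^{-1}B$ and is observed through the marks $(\kappa_k,U+Z_k)$. Let $C$ be its posterior covariance, and let $K_j$ be the matrix whose $(a,b)$ entry is the posterior third central moment of $(U_j,U_a,U_b)$. Holding the law of $N$ fixed, define
\[
V(A)=\E C,\qquad \Gamma=A^{1/2}CA^{1/2},\qquad\text{so that}\quad \cE=BV(A)B\T .
\]
Write $\partial_H^nV(A)=\frac{d^n}{ds^n}V(A+sH)|_{s=0}$. The following two claims hold whether $N$ is Poisson or deterministic. The first adapts derivative formulas known for Gaussian channels \citep{PP,GWSV}. The second is a strict form of the inequality of \citet{BL}.

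\begin{claim}\label{clm:deriv}
For every template, $V$ is twice continuously differentiable on the positive definite matrices. For symmetric $H$,
\[
\partial_HV=-\E[CHC],\qquad (\partial_H^2V)_{jl}=2\E[CHCHC]_{jl}-\E\tr(K_jHK_lH).
\]
\end{claim}

\begin{claim}\label{clm:BL}
If $f$ is log-concave, then almost surely $\Gamma=I$ on $\{N=0\}$ and $0\prec\Gamma\prec I$ on $\{N\ge1\}$.
\end{claim}

\subsection{Radial templates}\label{sec:radial}

If $f$ is radial, then $V(OAO\T)=OV(A)O\T$ for orthogonal $O$. Coordinate reflections show that $A=\diag(a_j)$ gives a diagonal $V=\diag(v_j)$. The number $\beta_j=a_jv_j=\E\Gamma_{jj}$ is the fraction of the variance of $U_j$ left after decoding.

Fix $i\ne k$ and put $S=e_ie_k\T+e_ke_i\T$ and $\Omega=e_ke_i\T-e_ie_k\T$. The curve $e^{s\Omega}Ae^{-s\Omega}$ has velocity $(a_i-a_k)S$ at $s=0$. Differentiating the symmetry relation along this curve and taking the $(i,k)$ entry, we obtain from Claim~\ref{clm:deriv}
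\begin{equation}\label{eq:rot}
v_i-v_k=(a_k-a_i)\,\E[C_{ii}C_{kk}+C_{ik}^2].
\end{equation}
Consequently
\begin{align}
(a_i+a_k)(\beta_i-\beta_k)&=(a_i-a_k)(\beta_i+\beta_k)+2a_ia_k(v_i-v_k)\notag\\
&=(a_i-a_k)\,\E\tr\big[\Gamma S(I-\Gamma)S\big].\label{eq:sign}
\end{align}
If $f$ is also log-concave, the last expectation is positive by Claim~\ref{clm:BL}. Then $\beta_i-\beta_k$ has the same sign as $a_i-a_k$.

For $B=\diag(\alpha_j)$, put $w_j=\alpha_j^2$. Then $a_j=w_j/\sigma_j^2$ and $\epsilon=\sum_jw_jv_j$. At fixed total rate, Claim~\ref{clm:deriv} gives
\begin{equation}\label{eq:grad}
\frac{\partial\epsilon}{\partial\log w_l}=g_l(a,w):=w_lv_l-a_l\sum_jw_j\,\E C_{jl}^2 .
\end{equation}
We regard $g_l$ as a function of two independent positive vectors $a$ and $w$. It is linear in $w$.

\begin{claim}\label{clm:order}
Let $f$ be radial and log-concave, $a_i<a_k$ and $w_i=w_k$. Assume that $w_j/a_j\le2w_k/a_k$ for all $j\notin\{i,k\}$, or that every $f_\kappa$ is Gaussian. Then $g_i(a,w)>g_k(a,w)$.
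\end{claim}

\section{Optimal encoding}

\subsection{Active constraints, orientation and widths}

\begin{theorem}\label{thm:opt}
Let $m\ge2$ and let $(h,B)$ solve \eqref{eq:opt}.
\begin{enumerate}
\item[(a)] For every template, $r=\bar r$ and $\cE$ commutes with $\Sigma$. In a common eigenbasis, $\sigma_i>\sigma_k$ implies $\cE_{ii}/\sigma_i^2\le\cE_{kk}/\sigma_k^2$.
\item[(b)] If $f$ is log-concave, then $h=\bar h$.
\item[(c)] If $f$ is radial, then \eqref{eq:opt} has a solution with a diagonal tuning matrix.
\item[(d)] If $f$ is radial and log-concave, then $BB\T$ commutes with $\Sigma$. In a common eigenbasis, $\sigma_i>\sigma_k$ implies $\alpha_i/\sigma_i<\alpha_k/\sigma_k$.
\item[(e)] In the setting of (d), let $\sigma_i>\sigma_k$. If $\sigma_j^2\le2\sigma_k^2$ for all $j\notin\{i,k\}$, or if every $f_\kappa$ is Gaussian, then $\alpha_i<\alpha_k$.
\end{enumerate}
Without the constraint $r\le\bar r$, the problem has no solution for any template.
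\end{theorem}

The variance condition in (e) is empty when $m=2$, and it holds for the two leading components in every dimension. For a single Gaussian type, the theorem gives the structure of optimal codes found by \citet{HM}.

\begin{proof}
(a) If $r<\bar r$, or if there is no population constraint, a slight widening at fixed $h$ is feasible and reduces the error by Theorem~\ref{thm:wide}. This proves $r=\bar r$ and the last assertion of the theorem.

Next we use a rotation argument of the kind familiar in linear precoder design \citep{PCL}. Put $\tilde B=\Sigma^{-1/2}B$ and $\tilde\cE=\Sigma^{-1/2}\cE\Sigma^{-1/2}$. Then $A=\tilde B\T\tilde B$, $\tilde\cE=\tilde BV(A)\tilde B\T$ and $\epsilon=\tr(\Sigma\tilde\cE)$. Replacing $\tilde B$ by $O\tilde B$, with $O$ orthogonal, preserves $A$, $h$ and $r$. Hence $O=I$ minimizes $\tr(\Sigma O\tilde\cE O\T)$. Differentiating in $O$ shows that the antisymmetric matrix $\tilde\cE\Sigma-\Sigma\tilde\cE$ is orthogonal to all antisymmetric matrices, so it vanishes. In a common eigenbasis, taking $O$ to be a transposition gives $(\sigma_i^2-\sigma_k^2)(\tilde\cE_{ii}-\tilde\cE_{kk})\le0$.

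(b) The code $(c^{-m}h,cB)$ has total rate $r$ and error covariance $c^2BV(c^2A)B\T$. Its derivative at $c=1$ is $2B\,\E[C-CAC]B\T$, which is positive definite by Claim~\ref{clm:BL}. If $h<\bar h$, a value of $c$ slightly below $1$ would be feasible and better.

(c) Multiplying $B$ on the right by an orthogonal matrix does not change the population. By the singular value decomposition we may therefore take $\tilde B=O\diag(\sqrt{a_j})$. Then
\[
\tilde B\tilde B\T=O\diag(a_j)O\T,\qquad \tilde\cE=O\diag(\beta_j)O\T,\qquad \epsilon=\sum_{i,j}\sigma_i^2O_{ij}^2\beta_j .
\]
The matrix $(O_{ij}^2)$ is doubly stochastic, so the minimum over $O$ is attained at a permutation matrix. This makes $BB\T$ diagonal, and $B$ may be replaced by $(BB\T)^{1/2}$.

(d) By \eqref{eq:sign}, $\tilde B\tilde B\T$ is a function of the matrix $\tilde\cE$. It therefore commutes with $\Sigma$, and so does $BB\T$. In a common eigenbasis we may take $B=\diag(\alpha_j)$. Let $\sigma_i>\sigma_k$. Part (a) and \eqref{eq:sign} give $a_i\le a_k$.

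Varying $w_i$ and $w_k$ with their product fixed shows that $g_i=g_k$ at the optimum. The coefficient of $w_i$ in $g_i-g_k$ is
\begin{equation}\label{eq:coef}
v_i-a_i\E C_{ii}^2+a_k\E C_{ik}^2\ \ge\ a_i^{-1}\E[\Gamma_{ii}(1-\Gamma_{ii})]\ >\ 0 .
\end{equation}
Suppose $a_i=a_k$, so that $w_i>w_k$. By symmetry, $g_i-g_k$ vanishes when $w_i$ is lowered to $w_k$ with $a$ fixed. By \eqref{eq:coef} it is positive at the optimum, a contradiction. Hence $a_i<a_k$, as required.

(e) Suppose $w_i\ge w_k$. After lowering $w_i$ to $w_k$ with $a$ fixed, Claim~\ref{clm:order} gives $g_i-g_k>0$. By \eqref{eq:coef} this also holds at the optimum, again a contradiction.
\end{proof}

\subsection{The critical encoding time}

The constraints do not prevent one width from diverging while the others shrink to zero. As shown below, such a sequence of codes can reach the limiting error
\[
\epsilon_{\mathrm{drop}}(T)=\sigma_m^2+e^{-\bar rT}\sum_{i<m}\sigma_i^2 .
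\]
In this limit the last component is discarded, and one spike reveals all the others.

To describe when finite widths do better, define for $G\succ0$
\[
\gamma(G)=\tr(\Sigma^{-1}+G^{-1})^{-1},\qquad d_*=\sup\big\{\sqrt{\det G}:\gamma(G)\le\sigma_m^2\big\},\qquad \nu=\Big(\frac{\bar r}{\bar h\,d_*}\Big)^{2/m}.
\]
Appendix~\ref{app:dstar} shows that $0<d_*<\infty$ for $m\ge2$, that $d_*=\sigma_2^2$ for $m=2$, and that $d_*=(\sigma^2/(m-1))^{m/2}$ for $\Sigma=\sigma^2I$. Put
\[
\nu_-=\nu\,(\det J_f)^{-1/m},\qquad \nu_+=\nu\,(\det\Cov Z_1)^{1/m},
\]
with $\nu_-=0$ if $f$ is not regular and $\nu_+=\infty$ if $\E|Z_1|^2=\infty$.

\begin{theorem}\label{thm:time}
Let $m\ge2$. For every template and every $\Sigma,\bar h,\bar r$, there is $T_c\in[0,\infty)$ with the following properties.
\begin{enumerate}
\item[(a)] For $T>T_c$, problem \eqref{eq:opt} has a solution, and its error is less than $\epsilon_{\mathrm{drop}}(T)$.
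\item[(b)] For $0<T<T_c$, the infimum in \eqref{eq:opt} equals $\epsilon_{\mathrm{drop}}(T)$ and is not attained.
\item[(c)] We have $\nu_--1\le\bar rT_c\le\nu_++3$. Moreover, $T_c=0$ if $\nu_+\le1$.
\end{enumerate}
For the standard Gaussian template, $\nu-1\le\bar rT_c\le\nu+3$, and $T_c>0$ if and only if $\bar r/\bar h>d_*$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:wide} we may restrict attention to $r=\bar r$. The feasible matrices are then those with $|\det B|\ge d:=\bar r/\bar h$, a set that does not depend on $T$. Let $\rho=\bar rT$, and let $\epsilon_n(B)$ be the MMSE given exactly $n$ spikes. Then
\begin{equation}\label{eq:psi}
\epsilon-\epsilon_{\mathrm{drop}}=(1-e^{-\rho})\big(\Psi_T(B)-\sigma_m^2\big),\qquad \Psi_T(B):=\E[\epsilon_N(B)\mid N\ge1].
\end{equation}
The function $\Psi_T$ is continuous in $B$ by Claim~\ref{clm:deriv}.

\emph{Degenerate codes.} Let $B=\diag(\eta,\dots,\eta,d\eta^{1-m})$ and $\eta\to0$. For $j<m$, the $j$th coordinate of $\theta_1$ tends to $X_j$. Estimating $X_j$ by this coordinate, truncated at a large level, shows that its MMSE tends to zero. Thus $\inf_B\Psi_T\le\sigma_m^2$.

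Conversely, let the norm of $B$ tend to infinity. There are unit vectors $e$, depending on $B$, with $b:=B^{-1}\Sigma^{1/2}e\to0$. Write $X=\xi\Sigma^{1/2}e+X_\perp$, where $\xi$ is standard normal and independent of $X_\perp$. If $X_\perp$ is revealed, the information on $\xi$ consists of $(\kappa_k,Z_k+\xi b)_{k\le n}$. Let $\hat\xi$ be the resulting posterior mean. Continuity of translation in $L^1$ and dominated convergence give
\[
\E|\hat\xi|=\E[\xi\operatorname{sgn}\hat\xi]\le n\,\E\Big[|\xi|\sum_\kappa\int|f_\kappa(z-\xi b)-f_\kappa(z)|\,dz\Big]\to0 .
\]
Since $\E\hat\xi^4\le3$, also $\E\hat\xi^2\to0$. Now $\epsilon_n(B)\ge\sigma_m^2(1-\E\hat\xi^2)$, so Fatou's lemma yields $\liminf\Psi_T(B)\ge\sigma_m^2$.

Feasible matrices of norm at most a given constant form a compact set of invertible matrices. Hence the infimum is attained if and only if some feasible $B$ has $\Psi_T(B)\le\sigma_m^2$. Otherwise it equals $\sigma_m^2$.

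\emph{Dependence on $T$.} The sequence $\epsilon_n(B)$ is nonincreasing, and it is positive because the posterior has a density. It also tends to zero. Indeed, the averages $n^{-1}\sum_{k\le n}\tanh(\theta_{k,j})$ converge to a strictly increasing function of $X_j$, so the infinite sequence of marks determines $X$ and martingale convergence applies. Therefore $\Psi_T(B)\to0$ as $T\to\infty$, and
\[
\frac{\partial\Psi_T(B)}{\partial\log T}=\Cov\big(\epsilon_N(B),N\mid N\ge1\big)<0 .
\]
Let $T_c$ be the infimum of the times $T>0$ at which some feasible $B$ has $\Psi_T(B)\le\sigma_m^2$. Parts (a) and (b) follow.

\emph{Lower bound.} Let $f$ be regular, and put $\bar n=\E[N|N\ge1]=\rho/(1-e^{-\rho})\le\rho+1$. By \eqref{eq:bcrb} and Jensen's inequality, $\Psi_T(B)\ge\gamma(G)$ with $G=BJ_f^{-1}B\T/\bar n$. For feasible $B$ we have $\sqrt{\det G}\ge d_*(\nu_-/\bar n)^{m/2}$. If $\rho<\nu_--1$, this exceeds $d_*$, and so $\Psi_T(B)>\sigma_m^2$.

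\emph{Upper bound.} Let $\nu_+<\infty$, and define $\underline n$ by $1/\underline n=\E[1/N\mid N\ge1]$. Linear estimation from the mean of the marks gives $\epsilon_n(B)\le\gamma(B\Cov(Z_1)B\T/n)$. The function $s\mapsto\gamma(sG)$ is concave, being a minimum over linear decoders of affine functions of $s$. Hence $\Psi_T(B)\le\gamma(G)$ with $G=B\Cov(Z_1)B\T/\underline n$.

As $B$ ranges over $|\det B|=d$, this $G$ ranges over all positive definite matrices with $\sqrt{\det G}=d_*(\nu_+/\underline n)^{m/2}$. If $\underline n>\nu_+$, one of them has $\gamma(G)<\sigma_m^2$, because $\gamma(sG)$ is strictly increasing in $s$. It remains to check that $\underline n>\max(1,\rho-3)$. Clearly $\underline n>1$. For $n\ge1$,
\[
\frac1n\le\frac1{n+1}+\frac3{(n+1)(n+2)} .
\]
The right side decreases in $n\ge0$, so its conditional mean given $N\ge1$ is at most its Poisson mean. Thus $1/\underline n\le\rho^{-1}+3\rho^{-2}$, which gives $\underline n>\rho-3$.

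For the standard Gaussian template, $\nu_-=\nu_+=\nu$.
\end{proof}

For two-dimensional Gaussian tuning, one-dimensional coding is thus optimal at short times exactly when $\bar r/\bar h>\sigma_2^2$. In Figure~3 of \citet{HM} these two quantities are $1.25$ and $1$, which explains the behavior observed there. If $\bar r/\bar h\le\sigma_2^2$, encoding both components is strictly better at every encoding time.

\subsection{Role of the assumptions}

Neither the Gaussian prior in Theorem~\ref{thm:wide} nor the extra hypothesis in Theorem~\ref{thm:opt}(e) can simply be omitted.

\begin{claim}\label{clm:counter}
(a) In every dimension there is a non-Gaussian prior for which some widening of Gaussian tuning at fixed $h$ increases the MMSE.

(b) For $m=3$ there are a radial log-concave template with two cell types, a Gaussian prior with $\sigma_2>\sigma_3$, and values of $\bar h,\bar r,T$ such that \eqref{eq:opt} has a solution and every solution has $\alpha_2>\alpha_3$.
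\end{claim}

\section{Discussion}

For a Gaussian stimulus in two or more dimensions, the advantage of broad tuning is exact. It requires neither many spikes nor smooth, symmetric or single-peaked tuning functions. A limit on the population rate is therefore necessary for an optimum to exist, whatever the tuning shape. By Theorem~\ref{thm:time}, it is sufficient above the critical time and insufficient below it. Below the critical time, the best achievable error does not depend on the template at all.

The results also indicate which predictions of the Gaussian model are robust. Alignment with the principal components holds for all elliptical log-concave populations, as does the ordering of widths in units of the prior standard deviation. The ordering of absolute widths holds for all such populations in the plane, but it can fail in three dimensions.

Some questions remain. The counterexample in Claim~\ref{clm:counter}(b) uses two cell types, and we do not know whether the variance condition is needed for a single log-concave type. Theorem~\ref{thm:time} does not decide existence at $T=T_c$. Our arguments also use translation invariance on $\R^m$, so they do not cover non-uniform populations or the encoding of angles.

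\begin{thebibliography}{99}

\bibitem[Bethge et~al.(2002)]{Bethge} M.~Bethge, D.~Rotermund and K.~Pawelzik (2002). Optimal short-term population coding: when Fisher information fails. \emph{Neural Computation} 14, 2317--2351.

\bibitem[Brascamp and Lieb(1976)]{BL} H.~J. Brascamp and E.~H. Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.

\bibitem[Caffarelli(2000)]{Caff} L.~A. Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 547--563.

\bibitem[Courtade(2016)]{Courtade} T.~A. Courtade (2016). Monotonicity of entropy and Fisher information: a quick proof via maximal correlation. \emph{Commun. Inf. Syst.} 16, 111--115.

\bibitem[Eldan(2013)]{Eldan} R.~Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 532--569.

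\bibitem[Eurich and Wilke(2000)]{EW} C.~W. Eurich and S.~D. Wilke (2000). Multidimensional encoding strategy of spiking neurons. \emph{Neural Computation} 12, 1519--1529.

\bibitem[Fujisaki et~al.(1972)]{FKK} M.~Fujisaki, G.~Kallianpur and H.~Kunita (1972). Stochastic differential equations for the non linear filtering problem. \emph{Osaka J. Math.} 9, 19--40.

\bibitem[Gassiat and Stoltz(2024)]{GS} E.~Gassiat and G.~Stoltz (2024). The van Trees inequality in the spirit of H\'ajek and Le~Cam. \emph{Statistical Science} 39.

\bibitem[Guo et~al.(2011)]{GWSV} D.~Guo, Y.~Wu, S.~Shamai and S.~Verd\'u (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inf. Theory} 57, 2371--2385.

\bibitem[Harel and Meir(2020)]{HM} Y.~Harel and R.~Meir (2020). Optimal multivariate tuning with neuron-level and population-level energy constraints. \emph{Neural Computation} 32. Figure and claim numbers refer to arXiv:1911.12656.

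\bibitem[Janson(1997)]{Janson} S.~Janson (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Kagan et~al.(2013)]{KYBM} A.~M. Kagan, T.~Yu, A.~Barron and M.~Madiman (2013). Contribution to the theory of Pitman estimators. arXiv:1302.3238.

\bibitem[Kim et~al.(2020)]{Kim} J.~H.~J. Kim, I.~Fiete and D.~J. Schwab (2020). Superlinear precision and memory in simple population codes. arXiv:2008.00629.

\bibitem[Last et~al.(2016)]{LPS} G.~Last, G.~Peccati and M.~Schulte (2016). Normal approximation on Poisson spaces: Mehler's formula, second order Poincar\'e inequalities and stabilization. \emph{Probab. Theory Relat. Fields} 165, 667--723.

\bibitem[Lenninger et~al.(2023)]{Lenninger} M.~Lenninger, M.~Skoglund, P.~A. Herman and A.~Kumar (2023). Are single-peaked tuning curves tuned for speed rather than accuracy? \emph{eLife} 12, e84531.

\bibitem[Palomar et~al.(2003)]{PCL} D.~P. Palomar, J.~M. Cioffi and M.~A. Lagunas (2003). Joint Tx-Rx beamforming design for multicarrier MIMO channels: a unified framework for convex optimization. \emph{IEEE Trans. Signal Process.} 51, 2381--2401.

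\bibitem[Payar\'o and Palomar(2009)]{PP} M.~Payar\'o and D.~P. Palomar (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inf. Theory} 55, 3613--3628.

\bibitem[Pr\'ekopa(1973)]{Prek} A.~Pr\'ekopa (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

\bibitem[Susemihl et~al.(2013)]{SMO} A.~Susemihl, R.~Meir and M.~Opper (2013). Dynamic state estimation based on Poisson spike trains: towards a theory of optimal encoding. \emph{J. Stat. Mech.}, P03009.

\bibitem[Wang et~al.(2013)]{WSL} Z.~Wang, A.~A. Stocker and D.~D. Lee (2013). Optimal neural population codes for high-dimensional stimulus variables. \emph{Advances in Neural Information Processing Systems} 26.

\bibitem[Yaeli and Meir(2010)]{YM} S.~Yaeli and R.~Meir (2010). Error-based analysis of optimal tuning functions explains phenomena observed in sensory neurons. \emph{Front. Comput. Neurosci.} 4, 130.

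\bibitem[Yerxa et~al.(2020)]{Yerxa} T.~E. Yerxa, E.~Kee, M.~R. DeWeese and E.~A. Cooper (2020). Efficient sensory coding of multidimensional stimuli. \emph{PLoS Comput. Biol.} 16, e1008146.

\bibitem[Zhang and Sejnowski(1999)]{ZS} K.~Zhang and T.~J. Sejnowski (1999). Neuronal tuning: to sharpen or broaden? \emph{Neural Computation} 11, 75--84.

\end{thebibliography}

\appendix

\section{Proofs of the claims}\label{app:proofs}

\subsection{The limit of wide tuning}

\begin{proof}[Proof of Claim~\ref{clm:limit}]
The limit $\cE_\infty$ exists by Theorem~\ref{thm:wide}. Let $\mu$ be the measure on pairs $(\kappa,z)$ with density $hTf_\kappa(B^{-1}z)$. Under the code $(h,cB)$, the points $(\kappa_k,(\theta_k-X)/c)$ form a Poisson process with intensity $c^m\mu$. For $\varphi(\kappa,z)$ smooth and compactly supported in $z$, estimate $u\T X$ by
\[
\hat Y=c^{1-m}\sum_k\varphi(\kappa_k,\theta_k/c)-c\int\varphi\,d\mu .
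\]
Given $X$, its mean is $c\int[\varphi(\kappa,z+X/c)-\varphi(\kappa,z)]\,d\mu$. This tends in $L^2$ to $b\T X$, where $b=\int\nabla\varphi\,d\mu$. Its conditional variance is $c^{2-m}\int\varphi(\kappa,z+X/c)^2d\mu$. Hence
\begin{equation}\label{eq:test}
u\T\cE_\infty u\le(u-b)\T\Sigma(u-b)+\mathbf 1_{\{m=2\}}\int\varphi^2d\mu .
\end{equation}
Smooth cutoffs of $u\T z/(rT)$ with uniformly bounded gradients make $b$ arbitrarily close to $u$. This settles $m\ge3$.

Let $m=2$ and let $f$ be regular. The score $s=-\nabla_z\log f_\kappa(B^{-1}z)$ satisfies $\int ss\T d\mu=J$ and $b=\int\varphi s\,d\mu$. Put $v=(\Sigma^{-1}+J)^{-1}u$ and let $\varphi\to v\T s$ in $L^2(\mu)$. Then $u-b\to\Sigma^{-1}v$, and the right side of \eqref{eq:test} tends to $u\T(\Sigma^{-1}+J)^{-1}u$. The Bayesian Cram\'er--Rao bound gives the reverse inequality.
\end{proof}

\subsection{The posterior covariance}

\begin{proof}[Proof of Claim~\ref{clm:deriv}]
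A Gaussian side observation has the same effect as an increase in prior precision. Indeed, let $A=A_0+Q$ with $A_0\succ0$ and $Q\succeq0$. Draw $U\sim\mathcal N(0,A_0^{-1})$, and observe the spikes together with $\zeta=QU+Q^{1/2}\xi$, where $\xi$ is an independent standard normal vector. Then $U-A^{-1}\zeta\sim\mathcal N(0,A^{-1})$ is independent of $\zeta$. Subtracting $A^{-1}\zeta$ from all marks shows that the posterior central moments have the same joint law as in the model with precision $A$.

This posterior is proportional to $\exp(\zeta\T u-u\T Qu/2)$ times the posterior given the spikes alone. For fixed $U$, $\xi$ and spikes, its moments are continuous in $Q\succ0$. By conditional Jensen they are bounded in every $L^s$, $s<\infty$, uniformly in $Q$. Expectations of polynomials in the central moments are therefore continuous in $A$.

Now start from precision $A$, take $H\succeq0$, and observe in addition a Brownian motion with drift $H^{1/2}U$. By the first paragraph, the posterior central moments at time $s$ have the law corresponding to $A+sH$. The filtering equation \citep{FKK} states that the posterior mean of a polynomial $\varphi(U)$ has differential $\Cov_s(\varphi(U),U)H^{1/2}d\mathcal W_s$. Here $\Cov_s$ is the posterior covariance and $\mathcal W$ is a standard Brownian motion. Applied to first and second moments, as in \citet{Eldan}, it gives
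\[
dC=\sum_jK_j\,(H^{1/2}d\mathcal W)_j-CHC\,ds .
\]
The moment bounds make the stochastic integrals here and in the product rule martingales. Thus $\partial_HV=-\E[CHC]$, and
\[
\partial_H\E[C_{ab}C_{cd}]=\E\Big[\sum_{j,l}(K_j)_{ab}H_{jl}(K_l)_{cd}-(CHC)_{ab}C_{cd}-C_{ab}(CHC)_{cd}\Big].
\]
These derivatives are continuous in $A$, and positive semidefinite matrices span the symmetric ones. So $V$ is $C^2$, and both formulas extend to all symmetric $H$ by linearity. Multiplying the last formula by $-H_{bc}$ and summing over $b,c$ gives the stated second derivative.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:BL}]
Without spikes the posterior equals the prior. For $N\ge1$, the posterior density of $A^{1/2}U$ is proportional to $e^{-|x|^2/2}L(x)$. The likelihood $L$ is log-concave, and it is integrable because the $f_\kappa$ are bounded and integrable. Existence of a density gives $\Gamma\succ0$.

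The marginal along a unit vector $e$ has density $e^{-s^2/2}\chi(s)$, where $\chi$ is integrable. It is also log-concave, since marginals of log-concave functions are log-concave \citep{Prek}. By the contraction theorem of \citet{Caff}, such a law is the image of $\mathcal N(0,1)$ under a nondecreasing $1$-Lipschitz map $\phi$. For independent standard normal $\xi,\xi'$,
\[
e\T\Gamma e=\tfrac12\E\big(\phi(\xi)-\phi(\xi')\big)^2\le1 .
\]
Equality would force $\phi$ to be a translation. Then $\log\chi$ would be affine on $\R$, contradicting integrability.
\end{proof}

\subsection{Ordering of the widths}

\begin{proof}[Proof of Claim~\ref{clm:order}]
Let $\omega=w_i=w_k$, $W=\diag(w_j)$ and $\tau(A)=\tr(WV(A))$. With $b=\sqrt{a_ia_k}$, consider the path of diagonal matrices $A=A(t)$ given by
\[
a_i(t)=be^{-t},\qquad a_k(t)=be^{t},
\]
with the other entries fixed. It reaches the given vector $a$ at some $t_1>0$. All quantities below are evaluated on this path. Write $\phi(t)=\tau(A(t))$ and $\Delta(t)=g_i-g_k$. By \eqref{eq:grad},
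\[
\Delta=\omega(v_i-v_k)-\phi' .
\]
We show that $\Delta(t)\sinh t$, which vanishes at $0$, has positive derivative on $(0,t_1]$.

Let $S$ and $\Omega$ be as in section~\ref{sec:radial}, and put $P=e_ie_i\T+e_ke_k\T$ and $D=e_ke_k\T-e_ie_i\T$. Write $\hat H=A^{1/2}HA^{1/2}$ and $\Lambda=WA^{-1}=\diag(\Lambda_j)$. Define
\[
q=\tr(P\Gamma),\qquad x=\tr(\Lambda P\Gamma)=\omega(C_{ii}+C_{kk}),\qquad y=\tr(\Lambda\Gamma P\Gamma).
\]

\emph{The first term of $\Delta$.} Since $A'=\hat D$, Claim~\ref{clm:deriv} gives
\[
(v_i-v_k)'=\E\big[a_iC_{ii}^2+a_kC_{kk}^2-(a_i+a_k)C_{ik}^2\big].
\]
Combining this with \eqref{eq:rot} and $(a_k-a_i)\cosh t=(a_i+a_k)\sinh t$, we get
\begin{equation}\label{eq:first}
\big(\omega(v_i-v_k)\sinh t\big)'=\E[qx]\sinh t .
\end{equation}

\emph{The second term.} Since $A''=\hat P$, we have $\phi'=\partial_{\hat D}\tau$ and $\phi''=\partial^2_{\hat D}\tau+\partial_{\hat P}\tau$. The function $\tau$ is constant on the curve $e^{s\Omega}Ae^{-s\Omega}$, because $W$ commutes with $\Omega$. At $s=0$ this curve has velocity $(a_i-a_k)S$ and acceleration $2(a_i-a_k)D$. Hence $(a_k-a_i)\partial_S^2\tau=2\partial_D\tau$ for $t>0$. Using $\hat S=bS$ and $bD=\hat D\cosh t-\hat P\sinh t$, we obtain
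\[
(\partial^2_{\hat S}\tau)\sinh t=\phi'\cosh t-(\partial_{\hat P}\tau)\sinh t ,
\]
and therefore
\[
(\phi'\sinh t)'=\big(\partial^2_{\hat D}\tau+\partial^2_{\hat S}\tau+2\partial_{\hat P}\tau\big)\sinh t .
\]
Every symmetric matrix $M$ satisfies $DMD+SMS=\tr(PM)P$. Applying this to $M=\Gamma$ and $M=\hat K_j$ in Claim~\ref{clm:deriv} gives
\[
\partial^2_{\hat D}\tau+\partial^2_{\hat S}\tau=2\E[qy]-\sum_jw_j\,\E\big(\tr P\hat K_j\big)^2,\qquad \partial_{\hat P}\tau=-\E y .
\]
The third moments have combined into squares. Dropping these and using \eqref{eq:first},
\begin{equation}\label{eq:ode}
(\Delta\sinh t)'\ge\E\big[qx-2(q-1)y\big]\sinh t .
\end{equation}

\emph{The sign.} On $\{N=0\}$ we have $q=2$ and $x=y$, so the integrand in \eqref{eq:ode} vanishes. On $\{N\ge1\}$, Claim~\ref{clm:BL} gives $0<q<2$, $x>0$ and $y\ge0$. The integrand is thus positive if $q\le1$.

Let $1<q<2$, and regard the integrand as a linear function of $\Lambda$. The coefficient of $\Lambda_i$ is $q\Gamma_{ii}-2(q-1)(\Gamma P\Gamma)_{ii}$. It is nonnegative because $\Gamma P\Gamma\preceq\Gamma$ and $2(q-1)<q$. For $j\notin\{i,k\}$, the coefficient of $\Lambda_j$ is nonpositive. It vanishes for Gaussian templates, since $\Gamma$ is then diagonal. On $(0,t_1]$ we have $\Lambda_i\ge\Lambda_k$, and the hypothesis on $w_j/a_j$ gives $\Lambda_j\le2\Lambda_k$. Under either hypothesis, replacing $\Lambda$ by $\Lambda_k(2I-P)$ does not increase the integrand. After this replacement $x=\Lambda_kq$, and
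\[
y=\Lambda_k\big(2\tr(P\Gamma^2)-\tr(P\Gamma P\Gamma)\big)\le\Lambda_k(2q-q^2/2).
\]
The integrand is therefore at least
\[
\Lambda_k\big(q^2-(q-1)(4q-q^2)\big)=\Lambda_k\,q(2-q)^2>0 .\qedhere
\]
\end{proof}

\subsection{Counterexamples}

\begin{proof}[Proof of Claim~\ref{clm:counter}(a)]
Take the standard Gaussian template, $B=cI$, and $X=\sqrt{2\log(1/\eta)}\,\zeta e_1$ with $\zeta\sim\mathrm{Bernoulli}(\eta)$. Given $n$ spikes and $\zeta=1$, the posterior log-odds for $\zeta=1$ are
\[
(n/c^2-1)\log(1/\eta)+O_{\P}\big(\sqrt{\log(1/\eta)}\big)\qquad(\eta\to0).
\]
The MMSE of $\zeta$ equals $\eta\,\E[\P(\zeta=0|\bN)\mid\zeta=1]$. For non-integer $c^2$, the ratio of the MMSE to the prior variance therefore tends to $\P(N<c^2)$, where $N\sim\mathrm{Pois}(hc^mT)$. This limit approaches $e^{-hT}$ as $c\uparrow1$ and $(1+hT)e^{-hT}$ as $c\downarrow1$. Fix $c_1<1<c_2$ close to $1$. For small $\eta$, the MMSE is larger at $c_2$ than at $c_1$.
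\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:counter}(b)]
We perturb a narrow Gaussian population by a rare non-Gaussian type.

\emph{One non-Gaussian spike.} Let $f^\circ$ be the probability density on $\R^3$ proportional to $e^{-\psi}$, where $\psi(z)=\sqrt{1+|z|^2}$. Take $\Sigma^{-1}=\diag(1,L,2L)$. Let $\epsilon^\circ(w)$ be the MMSE for exactly one spike from $f^\circ$ with $B=\diag(\sqrt{w_j})$, and let $g^\circ_l=\partial\epsilon^\circ/\partial\log w_l$. At $w=(1,1,1)$ we have $a=(1,L,2L)$. Integration by parts under the posterior gives
\[
a_lC_{jl}=\mathbf 1_{\{j=l\}}-R_{jl},\qquad R_{jl}:=\Cov\big(U_j,\partial_l\psi(U-\theta)\mid\theta\big).
\]
Since $|\nabla\psi|\le1$, Claim~\ref{clm:BL} gives $|R_{jl}|\le a_j^{-1/2}$. By \eqref{eq:grad}, for $l=2,3$,
\[
a_lg^\circ_l=\E\Big[R_{ll}-\sum_jR_{jl}^2\Big]=-\E R_{1l}^2+O(L^{-1/2}).
\]
Write $U_j=\xi_j/\sqrt{a_j}$ with $\xi$ standard normal, and let $L\to\infty$. By dominated convergence, $\E R_{1l}^2$ tends to its value $k_0$ in the model with $U_2=U_3=0$. By symmetry $k_0$ is the same for $l=2$ and $l=3$.

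In that model put $s=U_1-\theta_1$, where subscripts on $\theta$ now denote coordinates. Then
\[
R_{1l}=-\theta_l\Cov\big(s,(1+s^2+\theta_2^2+\theta_3^2)^{-1/2}\,\big|\,\theta\big).
\]
The posterior density of $s$ is $e^{-\theta_1s}$ times an even function, so the posterior mean of $s$ given $|s|$ is $-|s|\tanh(\theta_1|s|)$. When $\theta_1\ne0$, the covariance is thus that of two strictly monotone functions of $|s|$, and it is nonzero. Hence $k_0>0$. Since $Lg^\circ_2\to-k_0$ and $Lg^\circ_3\to-k_0/2$, we can fix $L>1$ with $g^\circ_2<g^\circ_3$ at $w=(1,1,1)$.

\emph{A limiting objective.} On the surface $w_1w_2w_3=1$, let $\Phi(w)=\sum_jw_j+\delta\epsilon^\circ(w)$. Since $\epsilon^\circ$ is bounded and continuous, minimizers exist and tend to $(1,1,1)$ as $\delta\downarrow0$. They satisfy $w_2-w_3=\delta(g^\circ_3-g^\circ_2)$. By continuity of $g^\circ_l$, we can fix $\delta>0$ such that every minimizer has $w_2>w_3$.

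\emph{The population.} For small $\eta>0$, let $f_1=\delta\eta f^\circ$, and let $f_2$ be $1-\delta\eta$ times the density of $\mathcal N(0,\eta I)$. Take $\bar h=\bar r=1$ and $T=\eta^2$. Since $\P(N\ge2\mid N\ge1)=O(\eta^2)$, the objective in \eqref{eq:psi} satisfies, uniformly in $w$,
\[
\eta^{-1}\Psi_T=\delta\epsilon^\circ(w)+(1-\delta\eta)\sum_j\frac{w_j}{1+\eta w_j/\sigma_j^2}+O(\eta).
\]
In particular $\Psi_T(I)<\sigma_3^2$ for small $\eta$, so an optimum exists by the proof of Theorem~\ref{thm:time}. The prior variances are distinct, so by Theorem~\ref{thm:opt} every optimum has $BB\T=\diag(w_j)$ with $w_1w_2w_3=1$.

As $\eta\to0$, the displayed expression converges to $\Phi$ uniformly on compact subsets of this surface. It tends to infinity along any sequence with $\eta\to0$ and $\max_jw_j\to\infty$. The optimal vectors $w$ therefore stay bounded and accumulate only at minimizers of $\Phi$. For small $\eta$ they all satisfy $w_2>w_3$.
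\end{proof}

\section{The constant $d_*$}\label{app:dstar}

Clearly $d_*>0$. Among matrices $G$ with given eigenvalues, $\gamma(G)$ is minimized by a diagonal one \citep[Claim~2]{HM}, so we may take $G$ diagonal. With $x_i=(\sigma_i^{-2}+G_{ii}^{-1})^{-1}$,
\[
d_*^2=\sup\Big\{\prod_i\frac{\sigma_i^2x_i}{\sigma_i^2-x_i}\ :\ x_i>0,\ \sum_ix_i=\sigma_m^2\Big\}.
\]
The inequality of arithmetic and geometric means gives
\[
\sigma_i^2-x_i\ge\sum_{j\ne i}x_j\ge(m-1)\prod_{j\ne i}x_j^{1/(m-1)} .
\]
Hence $d_*^2\le(m-1)^{-m}\det\Sigma$. For $\Sigma=\sigma^2I$, equality holds at $x_i=\sigma^2/m$. For $m=2$, the product equals $\sigma_1^2\sigma_2^2x_2/(\sigma_1^2-\sigma_2^2+x_2)$. Its supremum over $0<x_2<\sigma_2^2$ is $\sigma_2^4$, so $d_*=\sigma_2^2$.

\end{document}
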